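\documentclass[11pt]{amsart}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[Exponents of the finite-horizon dual algorithm]{Sharp convergence exponents for a dual algorithm of finite-horizon optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Egami and Koike approximate a finite-horizon stopping region from inside by repeatedly adding a time segment at a maximizer of an error function. We determine how fast the duality gap $D_n$ tends to zero when one segment is added per step and the underlying process is a one-dimensional Brownian motion with drift and compound Poisson jumps. For the Black--Scholes American put without dividends, $D_n$ is of order $n^{-3/2}$ up to a power of $\log n$, whereas the best $n$ segments leave a gap of exact order $n^{-2}$. For compactly supported $C^2$ rewards we prove $D_n=O(n^{-2/3})$. The exponent $2/3$ cannot be improved for any such process with positive jump intensity: we construct a smooth, compactly supported reward with $D_n\ge c\,n^{-2/3}(\log n)^{-2}$, although the best $n$ segments again achieve the order $n^{-2}$.
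\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; Duality gap; Greedy algorithms; Lower bounds; American put; Jump diffusions.}

\section{Introduction}\label{sec:intro}

\subsection{Problem setting and our goal}
Under $\p_x$, let
\[
X_s=x+\mu s+\sqrt2\,W_s+J_s ,
\]
where $W$ is a standard one-dimensional Brownian motion and $J$ is an independent compound Poisson process with L\'evy measure $\nu$ and intensity $\lambda=\nu(\R)\in[0,\infty)$. Any other positive volatility reduces to $\sqrt2$ by rescaling space. Fix a horizon $T>0$ and a discount rate $q\ge0$, with $X$ transient if $q=0$. Put
\[
\cL\varphi(x)=\varphi''(x)+\mu\varphi'(x)-q\varphi(x)+\int(\varphi(x+y)-\varphi(x))\,\nu(dy).
\]
Throughout, $t$ is the time \emph{remaining} to the horizon. For a bounded, uniformly continuous reward $g\ge0$, the value function and the stopping region are
\[
v(t,x)=\sup_{\tau\le t}\E_x[e^{-q\tau}g(X_\tau)],\qquad
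\Gamma=\{(t,x)\in[0,T]\times\R:\ v(t,x)=g(x)\}.
\]
Their infinite-horizon counterparts are $v_\infty$ and $\Gamma_\infty\subset\R$.

We call $[0,t]\times\{x\}$ the \emph{ray} with \emph{tip} $(t,x)$. Since $v$ is nondecreasing in $t$, the set $\Gamma$ is a union of rays. It contains
\[
A_1=(\{0\}\times\R)\cup([0,T]\times\Gamma_\infty).
\]
A closed union of rays $A$ is \emph{admissible} if $A_1\subset A\subset\Gamma$. Let $\tau_A$ be the entry time of $Y_s=(t-s,X_s)$ into $A$, and let $H_A\varphi(t,x)=\E_x[e^{-q\tau_A}\varphi(Y_{\tau_A})]$. Egami and Koike \cite{EK} define the \emph{error function} and the \emph{duality gap} by
\[
e_A=g-H_Ag,\qquad D(A)=\sup e_A .
\]
Their finite-horizon algorithm \cite[Corollary 3.2]{EK} is
\begin{equation}\label{eq:alg}
(t_n,x_n)\in\arg\max e_{A_n},\qquad A_{n+1}=A_n\cup([0,t_n]\times\{x_n\}).
\end{equation}
In case of a tie, \cite{EK} adds all maximizers at once. We add one, chosen arbitrarily, so that $n$ counts both steps and rays. The two conventions agree as long as the maximizer is unique.

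Our goal is to compare $D_n=D(A_n)$ with the benchmark
\[
D_n^*=\inf\{D(A):\ A\text{ is the union of $A_1$ and at most $n$ rays in }\Gamma\}.
\]
We work under the following assumption.
\begin{enumerate}
\item[(H)] The set $\Gamma\setminus A_1$ is bounded, and there is $G>0$ such that $e^{-qs}g(X_s)+Gs$ is a submartingale under every $\p_x$.
\end{enumerate}
It holds for every nonzero $g\in C_c^2(\R)$ with $g\ge0$, because $\cL g$ is bounded and $v(t,\cdot)>0$ for $t>0$. It also holds for the American put of Section \ref{sec:put}.

\subsection{Our motivation and contributions}
The algorithm \eqref{eq:alg} needs no guess about the shape of $\Gamma$, and every iterate lies inside $\Gamma$. The gap $D_n$ is exactly the largest loss of the rule that stops on $A_n$ (Lemma \ref{lem:gap}). No rate of convergence is given in \cite{EK}, and we know of none in later work. We prove three results.
\begin{enumerate}[label=(\roman*)]
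\item For the Black--Scholes put without dividends, $D_n^*\asymp n^{-2}$, but
\[
c\,n^{-3/2}(\log n)^{-\kappa}\le D_n\le C\,n^{-3/2}
\]
for some $\kappa>0$. In an averaged sense the exact order is $(n\log n)^{-3/2}$ (Proposition \ref{prop:put}).
\item Under (H), $D_n=O(n^{-2/3})$ and $D_n^*=O(n^{-2})$ (Proposition \ref{prop:general}).
\item Whenever $\lambda>0$, there is a reward $g\in C_c^\infty(\R)$ with $D_n\ge c\,n^{-2/3}(\log n)^{-2}$ (Proposition \ref{prop:example}). This covers the Kou process \cite{Kou} used in \cite[Section 5]{EK}.
\end{enumerate}
Thus $O(\delta^{-1/2})$ rays suffice for accuracy $\delta$. Up to logarithms, the algorithm spends $\delta^{-2/3}$ rays on the put and $\delta^{-3/2}$ rays on the reward in (iii).

Related algorithms do not suggest such a loss. For Brownian motion on an interval with infinite horizon, the value function is a least concave majorant (see \cite{DK}). The maximizer of the error is then the splitting point of the chord rule, and Rote \cite{Rote} showed that the sandwich algorithm with this rule has the optimal order $n^{-2}$. Daskalakis, Diakonikolas and Yannakakis \cite{DDY} compared the chord algorithm with the best polygon instance by instance and found a loss of roughly logarithmic size. Sampling where the residual is largest is also the $f$-greedy rule of kernel interpolation, whose rates are studied in \cite{WSH,SWH}. That theory rests on orthogonal projections for a symmetric kernel, which are not available for the space-time process $Y$.

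The loss comes from the time variable, as the following informal computation shows. For the put, $\Gamma$ lies below a sloping curve and $A_n$ lies below a staircase. Where the two are a distance $\eta$ apart, the error tends to settle at order $\eta^2$. The distance is largest just beyond the tip of a ray. At a time $s$ beyond the tip it has shrunk by order $s$, which lowers the error by order $\eta s$. The process also still feels that ray with probability of order $\eta/\sqrt s$, which lowers the error by order $\eta^3/\sqrt s$. The maximizer therefore sits at $s\asymp\eta^{4/3}$: the algorithm shaves a sliver off a step of length $\eta$ instead of halving it. With jumps, the cost of waiting inside $\Gamma$ decreases in $t$, and a long ray is built in increments of only about $\eta^2$.

Section \ref{sec:prelim} collects two lemmas on the gap. Section \ref{sec:put} treats the put. Section \ref{sec:general} contains the general bounds and isolates the effect of jumps, and Section \ref{sec:example} constructs the reward in (iii). The Appendix shows that the maximizers in \eqref{eq:alg} exist.

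\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and on how ties are broken, but not on $n$. We write $a\asymp b$ for $cb\le a\le Cb$. We use three standard facts \cite[Chapter I]{PS}: $v$ is continuous, $e^{-qs}v(Y_s)$ is a supermartingale, and $v=H_\Gamma g$. For admissible $A$ put $r_A=v-H_Ag\ge0$. Write $e_n=e_{A_n}$ and $r_n=r_{A_n}$, and call
\[
\eta_n=\sqrt{D_n}
\]
the \emph{level} of step $n$ and of its tip. The first lemma is the finite-horizon form of \cite[Lemmas 3.2 and 3.3]{EK}.

\begin{lemma}\label{lem:gap}
Let $A$ be admissible. Then $D(A)=\sup r_A$, the function $e_A$ attains its supremum, and every maximizer lies in $\Gamma$.
\end{lemma}
\begin{proof}
Since $\tau_\Gamma\le\tau_A$, the strong Markov property gives $r_A=H_\Gamma e_A$. As $e_A=0$ on $A$, it follows that $e_A\le r_A\le\sup_\Gamma e_A\le D(A)$. At a maximizer $e_A=r_A$, that is, $v=g$. Attainment is proved in the Appendix.
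\end{proof}

Hence each $A_n$ is admissible. By optional sampling, $H_{A_n}g=H_{A_n}v$ is nondecreasing in $n$, so the levels are nonincreasing.

\begin{lemma}\label{lem:near}
There is $\pi_0\in(0,1)$ with the following property. Let $A$ be admissible, $(t',x')\in A$ and $0<h\le1$. If $|x-x'|\le h$ and $t\le t'+h^2$, then
\[
e_A(t,x)\le 2Gh^2+(1-\pi_0)D(A).
\]
\end{lemma}
\begin{proof}
Apply (H) and the strong Markov property at time $\tau_A\wedge2h^2$. This gives $e_A(t,x)\le2Gh^2+D(A)\,\p_x(\tau_A>2h^2)$. By Brownian scaling, with probability at least some $\pi_0>0$ the process has no jump before $2h^2$ and visits $x'$ during $[h^2,2h^2]$. On this event $\tau_A\le2h^2$.
\end{proof}

Take $h=c_0\eta$, where $c_0\le1$ and $2Gc_0^2<\pi_0$, and apply the lemma to the later of two tips. For $\eta\le1$ we obtain the packing property
\begin{equation}\label{eq:pack}
\text{a box of duration $c_0^2\eta^2$ and width $c_0\eta$ contains at most one tip of level $\ge\eta$.}
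\end{equation}
All tips of positive level lie in the bounded set $\Gamma\setminus A_1$. So at most $C\eta^{-3}$ of them have level $\ge\eta$, and
\begin{equation}\label{eq:crude}
D_n\le Cn^{-2/3}.
\end{equation}
The same argument applies if \eqref{eq:alg} is started from any admissible set.

\section{Main Result}\label{sec:put}

In this section $\lambda=0$, $q>0$ and $g(x)=(K-e^{\gamma x})^+$, where $K,\gamma>0$ and $\gamma^2+\mu\gamma=q$. This is the American put on the stock $e^{\gamma X}$ without dividends. The submartingale condition in (H) holds with $G=qK$ by Jensen's inequality. Multiplying $g$ by a constant and translating $x$, we may assume $qK=2$. To have a reward vanishing at infinity, as in \cite{EK}, one can use $\min\{g(x),Me^{\gamma x}\}$ with $M$ large. This changes neither $\Gamma$ nor any $e_A$.

\begin{proposition}\label{prop:put}
For the put there are $c,C,\kappa>0$ such that, for all $n\ge2$,
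\begin{enumerate}[label=(\roman*)]
\item $c\,n^{-3/2}(\log n)^{-\kappa}\le D_n\le Cn^{-3/2}$;
\item $c\le\sum_{k=n}^{n^2}D_k^{2/3}\le C$;
\item $c\,n^{-2}\le D_n^*\le Cn^{-2}$.
\end{enumerate}
\end{proposition}

Part (ii) identifies the logarithm on average: among the rates $n^{-\alpha}(\log n)^{-\beta}$, only $(n\log n)^{-3/2}$ satisfies it. We first locate the tips and then count them.

\subsection{Location of the tips}
We use the following known facts; see \cite[Section 25]{PS} and, for convexity, \cite{Ek,CCJZ}. We have $\Gamma_\infty=(-\infty,b_\infty]$ with $b_\infty$ finite. For $t>0$, $(t,x)\in\Gamma$ if and only if $x\le b(t)$. The function $b$ is bounded, strictly decreasing and larger than $b_\infty$ on $(0,\infty)$, and $e^{\gamma b}$ is convex. Finally, $e^{-qs}v(Y_s)+qK\int_0^se^{-qu}\one_\Gamma(Y_u)\,du$ is a martingale.

Put $b(0)=b(0+)$. Comparing the slope of $e^{\gamma b}$ on $[t,t']$ with its slopes on $[t/2,t]$ and $[T,T+1]$ gives
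\begin{equation}\label{eq:b}
c(t'-t)\le b(t)-b(t')\le C(t'-t)/t,\qquad 0<t<t'\le T.
\end{equation}
For every stopping time $\rho\le\tau_A$, the martingale property gives
\begin{equation}\label{eq:rep}
r_A(t,x)=\E_x\Big[2\int_0^\rho e^{-qs}\one_\Gamma(Y_s)\,ds+e^{-q\rho}r_A(Y_\rho)\Big].
\end{equation}
For $t>0$ define the \emph{staircase} $a_n$, the \emph{thickness} $\theta_n$, and the \emph{depth} $d_n$ of the $n$th tip:
\[
a_n(t)=\max\big(\{b_\infty\}\cup\{x_j:\ j<n,\ t_j\ge t\}\big),\qquad
\theta_n=b-a_n,\qquad d_n=b(t_n)-x_n .
\]
The staircase is nonincreasing in $t$, and the thickness is nonnegative and nonincreasing in $n$.

We need some estimates for the diffusion above a single ray. Given $a\in\R$, let $Z=X-a$ start from $y\ge0$, and let $S$ be its hitting time of $0$. The density of $Z_s$ on $\{S>s\}$ is
\[
p_s(y,z)=e^{\mu(z-y)/2-\mu^2s/4}(4\pi s)^{-1/2}\big(e^{-(z-y)^2/4s}-e^{-(z+y)^2/4s}\big).
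\]
For $s\le1$ it follows that
\begin{equation}\label{eq:kernel}
\p(S>s)\le Cy/\sqrt s,\qquad\text{and}\qquad p_s(y,z)\asymp yz\,s^{-3/2}\ \text{ if }0<y,z\le\sqrt s .
\end{equation}
Let $Q_\theta(y)=\theta^2-((\theta-y)^+)^2$ for $y\ge0$. Then $Q_\theta''=-2\cdot\one_{\{y<\theta\}}$ and $0\le Q_\theta'\le2\theta\one_{\{y<\theta\}}$. If $\eta$ is small, $0<\theta\le2\eta$ and $s\le\eta$, It\^o's formula yields
\begin{equation}\label{eq:ito}
2\,\E\int_0^{S\wedge s}e^{-qu}\one_{\{Z_u<\theta\}}\,du=Q_\theta(y)-\E[Q_\theta(Z_s);S>s]+O(\eta^3).
\end{equation}
Indeed, the drift and the discount each change a quantity of size $O(\eta^2)$ by a factor $1+O(\eta)$.

Now take $\eta=\eta_n$, and suppose in addition that $(t,a)\in A_n$, $s<t$ and $b(t-s)\le a+\theta$. Then $\tau_{A_n}\le S$. Since $0\le r_n\le\eta^2$, formulas \eqref{eq:rep}--\eqref{eq:ito} give
\begin{align}
r_n(t,a+y)&\le\theta^2+\E[r_n(t-s,a+Z_s)-Q_\theta(Z_s);S>s]+C\eta^3\label{eq:up1}\\
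&\le\theta^2+C\eta^2y/\sqrt s+C\eta^3.\label{eq:up2}
\end{align}

Any $n$ rays miss a strip $(0,T]\times B$, where $B\subset(b_\infty,b(T))$ is an interval of length $c/n$. This strip lies in $\Gamma$, and the expected exit time from the midpoint of $\{T\}\times B$ is of order $n^{-2}$. So \eqref{eq:rep} gives
\begin{equation}\label{eq:best}
D_n\ge D_n^*\ge cn^{-2}.
\end{equation}
Thus $\eta_n>0$, and $\eta_n\to0$ by \eqref{eq:crude}. From now on $n\ge n_0$, where $n_0$ is large and will be enlarged finitely many times.

\begin{lemma}\label{lem:clear}
If $t_n<T$, then $x_n-a_n(t_n)\ge\eta_n-|\mu|\eta_n^2$.
\end{lemma}
\begin{proof}
Write $a=a_n(t_n)$ and $\eta=\eta_n$. Since $D_n>0$, the tip is not in $A_n$, so $x_n\ne a$.

Suppose that $x_n<a$. Started from $(t,x_n)$ with $t\le t_n$, the process $Y$ stays in $\Gamma$ until $\tau_{A_n}$. Hence $r_n(t,x_n)=2\,\E\int_0^{\tau_{A_n}}e^{-qs}ds$. For each path of $X$, the time $\tau_{A_n}$ is nondecreasing in $t$ and at most $t$. For $t=t_n$ it equals $t_n$ with some probability $p>0$. Therefore
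\[
r_n(t_n,x_n)-r_n(t,x_n)\ge2pe^{-qT}(t_n-t),\qquad t\le t_n.
\]
Near $(t_n,x_n)$ the function $r_n$ is a smooth solution of $\partial_tr=\cL r+2$, by \eqref{eq:rep}. So $\partial_tr_n>0$ at an interior maximum, which is impossible. Hence $x_n>a$.

Let $\theta=\eta(1-|\mu|\eta)$ and $\Psi=(\eta/\theta)^2Q_\theta$. On $(0,\theta)$ we have $\cL\Psi\le-2(\eta/\theta)^2(1-|\mu|\theta)\le-2$. Also $\Psi\ge0$ and $\Psi(\theta)=\eta^2\ge r_n$. Use It\^o's formula and \eqref{eq:rep} up to the first time that $Y$ enters $A_n$ or $Z$ reaches $\theta$. This gives $r_n(t_n,a+y)\le\Psi(y)<\eta^2$ for $0<y<\theta$. Hence $x_n-a\ge\theta$.
\end{proof}

\begin{lemma}\label{lem:thick}
If $\eta_n^{3/4}\le t\le T-\eta_n$, then $\theta_n(t)\le\eta_n+Ct^{-1/3}\eta_n^{4/3}$.
\end{lemma}
\begin{proof}
Write $\eta=\eta_n$, $a=a_n(t)$, $s=t^{2/3}\eta^{4/3}$ and $\eps=t^{-1/3}\eta^{4/3}$. Then
\begin{equation}\label{eq:scales}
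\eps=s/t=\eta^2/\sqrt s,\qquad c\eta^{4/3}\le\eps\le\eta^{13/12},\qquad s\le\eta.
\end{equation}
Let $\theta=\min\{b(t+s)-a,2\eta\}$. If $\theta>0$, start $Y$ from $(t+s,a+\theta)$. Before time $S\wedge s$ it does not meet $A_n$, and it is in $\Gamma$ whenever $Z<\theta$. By \eqref{eq:rep}--\eqref{eq:ito},
\[
\eta^2\ge\theta^2-\theta^2\p(S>s)-C\eta^3\ge\theta^2-C\eta\eps .
\]
So in every case $\theta\le\eta+C\eps<2\eta$, and hence $b(t+s)-a\le\eta+C\eps$. Finally $b(t)-b(t+s)\le C\eps$ by \eqref{eq:b}.
\end{proof}

Call a step $n\ge n_0$ \emph{regular} if $\eta_n^{3/4}\le t_n\le T-\eta_n$. For such a step put $s_n=t_n^{2/3}\eta_n^{4/3}$ and $\eps_n=t_n^{-1/3}\eta_n^{4/3}$. The two lemmas combine to give
\begin{equation}\label{eq:tip}
\eta_n-C\eta_n^2\le x_n-a_n(t_n)\le\theta_n(t_n)\le\eta_n+C\eps_n,\qquad d_n\le C\eps_n .
\end{equation}
The next two lemmas show that a new tip keeps a distance of order $s_n$ from earlier tips of small depth, but cannot be much farther than that from all earlier tips.

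\begin{lemma}[Repulsion]\label{lem:repel}
There is $c_1\in(0,1)$ such that, if $n$ is regular, $j<n$ and $d_j\le\eta_n/4$, then
\[
t_j\notin[t_n-c_1s_n,\ t_n+c_1t_n\eta_n].
\]
\end{lemma}
\begin{proof}
Drop the index $n$ from $t_n,\eta_n,s_n,\eps_n$, and let $a=a_n(t)$. The constants $c,C$ below do not depend on $c_1$. We choose $c_1$ first and $n_0$ afterwards.

If $t\le t_j\le t+c_1t\eta$, then $a\ge x_j$, and \eqref{eq:b} gives $\theta_n(t)\le(Cc_1+\frac14)\eta$. For small $c_1$ this contradicts \eqref{eq:tip}.

Suppose now that $t-\sigma\le t_j<t$, where $\sigma=c_1s$. By \eqref{eq:b} and \eqref{eq:scales}, $b$ varies by at most $C\eps=o(\eta)$ on $[t-2s,t]$. Together with \eqref{eq:tip}, this gives
\[
a\le x_j\le a+2\eta,\qquad b(t-2s)\le x_j+\eta/3 .
\]
Apply \eqref{eq:up2} at time $t-\sigma$ to the ray at $x_j$, with duration $s$ and $\theta=\eta/3$. For small $c_1$ we obtain
\[
r_n(t-\sigma,a+z)\le\eta^2/9+C\sqrt{c_1}\,\eta^2+C\eta^3\le\eta^2/2,\qquad 2\eta\le z\le\sqrt\sigma .
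\]
Next apply \eqref{eq:up1} at time $t$ to the ray at $a$, with duration $\sigma$, $\theta=\eta+C\eps$ and $y=x_n-a\in[\eta/2,2\eta]$. The integrand there is at most $\eta^2$ if $Z_\sigma<2\eta$, at most $-\eta^2/2$ if $2\eta\le Z_\sigma\le\sqrt\sigma$, and at most $0$ otherwise. Put $\delta=\eta/\sqrt\sigma=\eps/(\eta\sqrt{c_1})$, which tends to $0$ with $\eta$. By \eqref{eq:kernel}, the first two events, intersected with $\{S>\sigma\}$, have probabilities at most $C\delta^3$ and at least $c\delta$. Hence
\[
\eta^2=r_n(t,x_n)\le\theta^2+C\eta^2\delta^3-c\eta^2\delta+C\eta^3\le\eta^2+\big(C-c/\sqrt{c_1}\big)\eta\eps .
\]
This is false for small $c_1$.
\end{proof}

Let $I=[T/4,3T/4]$. Every step $n\ge n_0$ with $t_n\in I$ is regular and has $s_n\asymp\eps_n\asymp\eta_n^{4/3}$.

\begin{lemma}[Attraction]\label{lem:attract}
If $t_n\in I$, there is $j<n$ with $0<t_n-t_j\le C\eta_n^{4/3}$.
\end{lemma}
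\begin{proof}
Let $\eta=\eta_n$ and $s=M\eta^{4/3}$ with a constant $M\ge1$. Suppose that no earlier tip has its time in $[t_n-2s,t_n)$. Then $a_n$ equals a constant $a$ on $[t_n-2s,t_n]$. By Lemma \ref{lem:thick} and \eqref{eq:b},
\[
\theta:=b(t_n-s)-a\le\theta_n(t_n-2s)-cs\le\eta+(C-cM)\eta^{4/3}.
\]
On the other hand, \eqref{eq:up2} at the tip gives $\eta^2\le\theta^2+C\eta^{7/3}$, so $\theta\ge\eta-C\eta^{4/3}$. The constants do not depend on $M$, and for large $M$ the two bounds are incompatible.
\end{proof}

\subsection{Upper bounds}
\begin{lemma}\label{lem:window}
For all small $h$, the sum of $\eta_n^{4/3}$ over the steps with $h^{21/20}\le\eta_n\le h$ is at most $C$.
\end{lemma}
\begin{proof}
Let $j<n$ be regular steps in this range. Since $13/12>21/20$, both $d_j$ and $\eps_j$ are at most $\eta_n/4$. We claim that $[t_j-c_1s_j,t_j]$ and $[t_n-c_1s_n,t_n]$ are disjoint. If they meet and $t_j\le t_n$, then $t_j\in[t_n-c_1s_n,t_n]$. If they meet and $t_j>t_n$, then $t_j\le2t_n$ and $t_j-t_n\le c_1t_j\eps_j\le c_1t_n\eta_n$. Lemma \ref{lem:repel} excludes both cases. Summing over the regular steps in the range,
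\[
c_1\sum\eta_n^{4/3}=\sum c_1s_nt_n^{-2/3}\le\int_0^Tt^{-2/3}\,dt .
\]

It remains to show that $O(\eta^{-5/4})$ irregular steps have their level in $[\eta,2\eta]$. Since $5/4<4/3$, the sum of $\eta_n^{4/3}$ over all irregular steps is then finite.

Fix a large constant $M$. By \eqref{eq:pack}, $O(\eta^{-1})$ of these steps have $t_n\ge T-M\eta^2$. For any other, Lemma \ref{lem:clear} shows that the box $(t_n,t_n+M\eta^2]\times(x_n,x_n+M\eta)$ misses $A_n$. If this box were contained in $\Gamma$, then \eqref{eq:rep} would give $r_n(t_n+M\eta^2,x_n+M\eta/2)\ge M\eta^2>D_n$. Therefore
\[
b(t_n+M\eta^2)-M\eta\le x_n\le b(t_n).
\]
The times $t_n$ lie in $[0,(2\eta)^{3/4}]\cup[T-2\eta,T]$. Cover this set by $O(\eta^{-5/4})$ intervals $[u,u+M\eta^2]$ with $u\in M\eta^2\mathbb{Z}_{\ge0}$. By \eqref{eq:pack}, each interval accounts for at most $C+C(b(u)-b(u+2M\eta^2))/\eta$ steps. The differences telescope, so the total is $O(\eta^{-5/4}+\eta^{-1})$.
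\end{proof}

The lemma shows that at most $Ch^{-4/3}$ steps have their level in $[h/2,h]$. Summing over dyadic $h$ gives $\eta_n\le Cn^{-3/4}$. By this and \eqref{eq:best}, the levels $\eta_k$ with $n\le k\le n^2$ lie in $[cn^{-2},Cn^{-3/4}]$. That interval is covered by a bounded number of ranges $[h^{21/20},h]$. We have proved
\begin{equation}\label{eq:upper}
\eta_n\le Cn^{-3/4},\qquad\sum_{k=n}^{n^2}\eta_k^{4/3}\le C .
\end{equation}

\subsection{Lower bounds}
An open interval $(\alpha,\beta)\subset I$ is \emph{free at stage $n$} if it contains none of $t_1,\dots,t_{n-1}$. On such an interval $a_n$ is constant. So $\theta_n$ decreases there at rate at least $c$, while $0\le\theta_n\le2\eta_n$. Hence $\beta-\alpha\le C\eta_n$.

Let $(\alpha,\beta)$ be free at a stage $m\ge n_0$. Its \emph{front} at stage $n\ge m$ is
\[
\phi_n=\max\big(\{\alpha\}\cup\{t_j:\ j<n,\ t_j<\beta\}\big).
\]
Lemma \ref{lem:attract} and the bound on free intervals give
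\begin{equation}\label{eq:front}
\phi_{n+1}-\phi_n\le C\eta_n^{4/3},\qquad\beta-\phi_n\le C\eta_n .
\end{equation}
So the front has to cross the interval, and it can do so only in short moves. This will give the lower bound in (ii). To bound every single $D_n$, we must find many intervals that are crossed at a prescribed level.

\begin{definition}
Fix $\Lambda>0$. An interval $(\beta-h,\beta)\subset I$ is an \emph{$h$-wedge} if, at some stage $m\ge n_0$, it is free and $\theta_m(\beta)\le\Lambda h$.
\end{definition}

\begin{lemma}\label{lem:seed}
For a suitable $\Lambda$, there are $h$-wedges with $h$ arbitrarily small.
\end{lemma}
\begin{proof}
By \eqref{eq:upper}, $\liminf m\eta_m^{4/3}=0$. Take a large $m$ for which $m\eta_m^{4/3}$ is small. Some interval of length at least $T/(2m)$ is free at stage $m$. Let $j<n$ be the first two steps that move its front. By \eqref{eq:front} they move it by at most $C\eta_m^{4/3}\le T/(4m)$ in total, and so $\eta_n\ge c/m$. Since $d_j\le C\eta_m^{4/3}\le\eta_n/4$, Lemma \ref{lem:repel} gives $t_n-t_j\ge c\eta_n^{4/3}$. The interval $(t_j,t_n)$ is free at stage $n+1$, and
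\[
\theta_{n+1}(t_n)\le d_n\le C\eta_n^{4/3}\le\Lambda(t_n-t_j)
\]
with $\Lambda$ independent of $m$.
\end{proof}

We fix this value of $\Lambda$.

\begin{lemma}\label{lem:wedge}
There is $c_2\in(0,1)$ such that, for all small $h$, every $h$-wedge contains
\begin{enumerate}[label=(\alph*)]
\item at least $ch^{-1/3}$ times $t_n$ with $\eta_n\ge ch$;
\item at least $ch^{-1/3}$ disjoint $c_2h^{4/3}$-wedges;
\item an $h'$-wedge for every $h'\in[h^{3/2},c_2h^{4/3}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\beta-h,\beta)$ be a wedge at stage $m$, and put $\ell=h^{4/3}$. From stage $m$ on, the thickness on the wedge is at most $Ch$, by \eqref{eq:b} and the monotonicity of the staircase. By \eqref{eq:tip}, every later tip whose time falls in the wedge has level at most $Ch$ and depth at most $C\ell$. By \eqref{eq:front}, it moves the front by at most $C\ell$.

Let $u_1<\dots<u_L$ be the successive positions of the front in $(\beta-h,\beta-h/2)$. Then $L\ge ch/\ell$, and by \eqref{eq:front} each $u_i$ is created at a level at least $ch$. This proves (a). Lemma \ref{lem:repel} applies to consecutive positions, so
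\[
c\ell\le u_{i+1}-u_i\le C\ell .
\]
Choose $c_2<1$ with $2c_2\ell$ below this lower bound.

Just after $u_{i+1}$ is created, the interval $(u_i,u_{i+1})$ is free and the thickness on it is at most $C\ell$. Let $n_i$ be the first step with $t_{n_i}\in(u_i,u_{i+1})$, which exists by \eqref{eq:front}. Then $\eta_{n_i}\le C\ell$. By \eqref{eq:front} and \eqref{eq:tip}, both $t_{n_i}-u_i$ and $d_{n_i}$ are at most $C\ell^{4/3}$. Hence
\begin{equation}\label{eq:sharp}
\theta_{n_i+1}(u_i)\le b(u_i)-x_{n_i}\le C\ell^{4/3}=Ch^{16/9}\le\Lambda h^{3/2}.
\end{equation}
Call $i\in\{2,\dots,L-1\}$ \emph{good} if the right half of $(u_{i-1},u_i)$ is free at stage $n_i$, and hence at stage $n_i+1$. By \eqref{eq:sharp}, $(u_i-h',u_i)$ is then an $h'$-wedge for every $h'\in[h^{3/2},c_2\ell]$. So (b) and (c) follow once a fixed proportion of the indices is shown to be good.

If $i$ is not good, some step $k<n_i$ has $t_k$ in that right half. Necessarily $k\ge n_{i-1}$. At stage $n_{i-1}$ the interval $(u_{i-1},u_i)$ is free, so the thickness falls by at least $c\ell$ across its left half. By \eqref{eq:tip} and Lemma \ref{lem:thick},
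\[
\eta_{n_i}\le\eta_k\le\theta_k(t_k)+C\ell^2\le\theta_{n_{i-1}}(t_k)+C\ell^2\le\eta_{n_{i-1}}+C\ell^{4/3}-c\ell .
\]
All the $\eta_{n_i}$ lie in $[0,C\ell]$. Therefore only a bounded number of consecutive indices can fail to be good.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:put}]
Since every $D_n$ is positive, it suffices to consider large $n$. The upper bounds in (i) and (ii) are \eqref{eq:upper}. Part (iii) follows from \eqref{eq:best} and Proposition \ref{prop:general} below, whose proof does not use this section.

For the lower bound in (ii), note that $t_1,\dots,t_{n-1}$ cut $I$ into at most $n$ intervals that are free at stage $n$. Each later step moves at most one of their fronts. By \eqref{eq:front},
\[
T/2\le C\sum_{k=n}^{n^2}\eta_k^{4/3}+Cn\,\eta_{n^2},
\]
and the last term is $O(n^{-1/2})$ by \eqref{eq:upper}.

For the lower bound in (i), start from a small $h$ given by Lemma \ref{lem:seed}. Since $c_2h^{4/3}\ge h^{7/5}$ for small $h$, repeated use of Lemma \ref{lem:wedge}(c) gives wedges of every size in $[h^{(3/2)^i},h^{(7/5)^i}]$, for each $i\ge1$. For large $i$, consecutive intervals of this form overlap. Hence there are wedges of every size in some interval $(0,h_*]$, on which Lemma \ref{lem:wedge} applies.

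Now let $h$ be any small number. Choose $h_0\in(c_2h_*^{4/3},h_*]$ and $j$ so that the recursion $h_{i+1}=c_2h_i^{4/3}$ gives $h_j=h$. Then $j\le C\log\log(1/h)$. Apply Lemma \ref{lem:wedge}(b) for $j$ rounds, starting from one $h_0$-wedge. Each round keeps a fixed fraction of the total length. We obtain disjoint $h$-wedges of total length at least $c(\log(1/h))^{-\kappa_0}$, for some $\kappa_0>0$. By Lemma \ref{lem:wedge}(a),
\[
\#\{k:\ \eta_k\ge ch\}\ge c\,h^{-4/3}(\log(1/h))^{-\kappa_0}.
\]
For $h=n^{-3/4}(\log n)^{-\kappa_0}$ and large $n$, the right-hand side exceeds $n$. Thus $\eta_n\ge ch$, which is (i) with $\kappa=2\kappa_0$.
\end{proof}

\section{General Case}\label{sec:general}

We return to the jump diffusion of Section \ref{sec:intro} and a general reward.

\begin{proposition}\label{prop:general}
Assume \textup{(H)}. Then $D_n\le Cn^{-2/3}$ and $D_n^*\le Cn^{-2}$. Moreover, for every admissible $A$ and every $m\ge1$, there is a set $A'\subset A$, consisting of $A_1$ and at most $m$ rays, such that
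\[
D(A')\le C\big(D(A)+m^{-2}\big),
\]
with $C$ independent of $A$ and $m$.
\end{proposition}
\begin{proof}
The first bound is \eqref{eq:crude}, and the second is the last statement with $A=\Gamma$. Choose $R$ with $\Gamma\setminus A_1\subset[0,T]\times[-R,R]$, and cut $[-R,R]$ into $m$ closed intervals of length $h=2R/m$. Since $g$ is bounded, we may assume $h\le1$. Let $A'$ consist of $A_1$ and a longest ray of $A$ over each interval. By Lemma \ref{lem:near}, $e_{A'}\le2Gh^2+(1-\pi_0)D(A')$ on $A$. The strong Markov property gives $r_{A'}=r_A+H_Ae_{A'}$. Taking suprema and using Lemma \ref{lem:gap}, we get $\pi_0D(A')\le D(A)+2Gh^2$.
\end{proof}

\begin{remark}
The proof gives a way to prune the output of the algorithm: keeping $\lceil D_n^{-1/2}\rceil$ rays increases the gap by at most a constant factor. For the put, all but $n^{3/4+o(1)}$ of the first $n$ rays can be discarded in this way. The bound on $D_n^*$ itself is an existence statement, since it uses $\Gamma$.
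\end{remark}

We now describe how jumps slow the algorithm down. Let $g\in C_c^2(\R)$ be nonnegative and nonzero, and define
\[
f(t,x)=-\cL g(x)-\int\big(v(t,x+y)-g(x+y)\big)\,\nu(dy).
\]
By Dynkin's formula, $0\le v(t+s,x)-v(t,x)\le s\|\cL g\|_\infty$. So $f$ is bounded, continuous, and Lipschitz in $t$ uniformly in $x$. Dynkin's formula also gives $e_A(t,x)=-\E_x\int_0^{\tau_A}e^{-qs}\cL g(X_s)\,ds$. Let $\E^0$ refer to the process with its jumps removed. Conditioning on the first jump and using $e_A=r_A-(v-g)$, we find
\begin{equation}\label{eq:jump}
e_A(t,x)=\E^0_x\int_0^{\tau_A}e^{-(q+\lambda)s}F_A(Y_s)\,ds,\qquad f\le F_A\le f+\lambda D(A),
\end{equation}
where $F_A(t,x)=f(t,x)+\int r_A(t,x+y)\,\nu(dy)$. When $f$ decreases in $t$, the algorithm prefers short rays.

\begin{lemma}\label{lem:sweep}
Let $U$ be a compact interval such that
\begin{equation}\label{eq:drop}
f(0,x)>\max\{f(T,x),0\}\qquad\text{for all }x\in U .
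\end{equation}
There are $c,w_0>0$ with the following property. Start \eqref{eq:alg} from any admissible set $A$. Let $B\subset U$ be an open interval of length $w\le w_0$ such that $A$ contains $[0,T]\times\partial B$ and misses $(0,T]\times B$. Then at least $c/(w^2\log(1/w))$ steps satisfy both $x_n\in B$ and $D_n\ge cw^2$.
\end{lemma}
\begin{proof}
Let $z$ be the midpoint of $B$ and $S$ the exit time from $B$. Below, $o(1)$ refers to $w\to0$ and is uniform in $A$ and $B$. By Brownian scaling, both $\E^0_zS$ and $\sup_{x\in B}\E^0_xS$ equal $(1+o(1))w^2/8$, and $S/w^2$ has a uniform exponential tail. Fix $M$ so large that $\ell=Mw^2\log(1/w)$ satisfies $\E^0_x(S-\ell)^+\le w^4$ on $B$.

For $Y$ started from $(t,x)$ with $x\in B$, put
\[
\Phi_n(t,x;t')=\E^0_x\int_0^{\tau_{A_n}\wedge\ell}e^{-(q+\lambda)s}f(t',X_s)\,ds .
\]
Since $\tau_{A_n}\le S$ and $f$ is Lipschitz in time, \eqref{eq:jump} gives
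\begin{equation}\label{eq:freeze}
-Cw^2\ell\le e_n(t,x)-\Phi_n(t,x;t')\le Cw^2(\ell+D_n)\qquad\text{if }|t-t'|\le\ell .
\end{equation}
If $x_n\in B$, this first shows $D_n\le Cw^2$, and then
\begin{equation}\label{eq:level}
D_n\le\Phi_n(t_n,x_n;t_n)+Cw^2\ell\le\frac{w^2}{8}\big(f(t_n,z)^++o(1)\big).
\end{equation}
Let $u=f(T,z)^+$. By \eqref{eq:drop} and compactness, $f(0,z)\ge u+3\delta$ with $\delta>0$ independent of $B$. Call step $n$ \emph{high} if $x_n\in B$ and $D_n\ge(u+\delta)w^2/8$.

As long as no ray has been added over $B$, \eqref{eq:freeze} with $t'=0$ gives
\[
D_n\ge e_n(\ell,z)\ge(u+2\delta)w^2/8 .
\]
Since $D_n\to0$, there is a first step with $x_n\in B$, and its gap obeys this bound.

Let $n$ be a high step. By \eqref{eq:level}, $f(t_n,z)\ge u+\delta/2$. For small $w$ it follows that $t_n\le T-\ell$ and that $f(t_n,\cdot)>0$ on $B$. Let $k>n$ be such that no step strictly between $n$ and $k$ adds a ray over $B$. Drive two copies of $Y$ by the same continuous path, one from $(t_n+\ell,x_n)$ and one from $(t_n,x_n)$. Suppose that the first copy enters $A_k$ at a time $s<\ell$. Its time coordinate then exceeds $t_n$, so it has hit a ray of $A_n$. Thus the second copy has entered $A_n$ by time $s$. Consequently
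\[
\Phi_k(t_n+\ell,x_n;t_n)\ge\Phi_n(t_n,x_n;t_n).
\]
By \eqref{eq:freeze} and \eqref{eq:level}, $D_k\ge D_n-Cw^2\ell>0$. So there is a next step that adds a ray over $B$, and its gap is at least $D_n-Cw^2\ell$.

Along the steps with $x_n\in B$, the gap must fall by $\delta w^2/8$ before a step can fail to be high. Hence there are at least $c/\ell$ high steps.
\end{proof}

\section{An Example}\label{sec:example}

Lemma \ref{lem:sweep} shows that one strip of width $w$ costs about $w^{-2}$ steps. We construct a reward for which $A_1$ leaves about $w^{-1}$ such strips at every scale.

\begin{proposition}\label{prop:example}
Let $X$ and $q$ be as in Section \ref{sec:intro}, with $\lambda>0$. There is a nonnegative $g\in C_c^\infty(\R)$ such that, for every horizon $T>0$ and all $n\ge2$,
\[
c\,n^{-2/3}(\log n)^{-2}\le D_n\le Cn^{-2/3},\qquad D_n^*\asymp n^{-2}.
\]
\end{proposition}
\begin{proof}
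Choose $y_0\ne0$ in the support of $\nu$, and put $d=|y_0|/10$ and $U=[0,d]$. Let $\chi\ge0$ be a nonzero smooth function supported in $[-d,0]$, and let
\[
V(x)=\E_x\int_0^\infty e^{-qs}\chi(X_s)\,ds .
\]
Because $q>0$ or $X$ is transient, the $q$-potential measure is uniformly bounded on unit intervals. Hence $V$ is smooth and bounded, with bounded derivatives. It is strictly positive and satisfies $\cL V=-\chi$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $[-2d,2d]$ and to $0$ outside $[-3d,3d]$.

Take $k_0$ with $\sum_{k\ge k_0}k^{-2}<d$. Place disjoint open intervals in $U$, namely $\lfloor2^k/k^2\rfloor$ intervals of length $2^{-k}$ for each $k\ge k_0$. Let $O$ be their union, and let $\psi\ge0$ be a smooth function that is positive exactly on $O$. Define
\[
g=\zeta V-\eps\psi .
\]
For small $\eps>0$ this is a nonnegative function in $C_c^\infty(\R)$.

The function $V$ is a $q$-excessive majorant of $g$. Stopping on entry to $[-d,0]$, where $g=V$, earns exactly $V$. Hence $v_\infty=V$ and $\Gamma_\infty\cap U=U\setminus O$. So each of our intervals $B$ is positioned relative to $A_1$ as Lemma \ref{lem:sweep} requires.

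We check \eqref{eq:drop}. If $x\in U$ and $|y-y_0|<d$, then $\zeta(x+y)=g(x+y)=0$, and these $y$ have positive $\nu$-measure. For $x\in U$ and small $\eps$, therefore,
\[
f(0,x)=\int\big((1-\zeta)V\big)(x+y)\,\nu(dy)+\eps\cL\psi(x)>0 .
\]
Since $v(T,\cdot)>0$, we also have
\[
f(0,x)-f(T,x)\ge\int_{|y-y_0|<d}v(T,x+y)\,\nu(dy)>0 .
\]

Apply Lemma \ref{lem:sweep} to all the intervals of length $2^{-k}$, with $k$ large. They are disjoint, so at least $c\,8^k/k^3$ steps have a gap of at least $c\,4^{-k}$. Given a large $n$, take the least such $k$ with $c\,8^k/k^3\ge n$. Then $2^k\asymp n^{1/3}\log n$, and so $D_n\ge c\,n^{-2/3}(\log n)^{-2}$.

Both upper bounds come from Proposition \ref{prop:general}. For the lower bound on $D_n^*$, fix one interval $B$. Any $n$ rays miss the strip over some subinterval of $B$ of length $w=|B|/(n+1)$. Let $z$ be its midpoint. For large $n$ we have $f\ge c$ on $[0,w^2]\times U$, so \eqref{eq:jump} gives $e_A(w^2,z)\ge cw^2$. Small values of $n$ follow by monotonicity.
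\end{proof}

\begin{remark}
The fine structure of $\Gamma_\infty$ serves only to supply the strips. Let $g\in C_c^2(\R)$ be any reward satisfying \eqref{eq:drop} on an interval $U$. Suppose that the algorithm is started from an admissible set whose part in $(0,T]\times U$ consists of $m$ equally spaced rays of length $T$ spanning $U$. For large $m$, Lemma \ref{lem:sweep} shows that it needs at least $cm^3/\log m$ steps to bring the gap below $cm^{-2}$.

Two questions are left open. We have not proved that the exponent $2/3$ occurs for the particular reward of \cite[Section 5.2]{EK} when the algorithm starts from $A_1$. Nor have we proved that $D_n\asymp(n\log n)^{-3/2}$ for the put at every $n$, beyond the averaged statement in Proposition \ref{prop:put}(ii).
\end{remark}

\appendix
\section{Existence of maximizers}

Let $A$ be admissible. The proof of Lemma \ref{lem:gap} shows that $D(A)=\sup_\Gamma e_A$. Since $e_A=0$ on $A_1$ and $\Gamma\setminus A_1$ is bounded, it suffices to prove that $H_Ag=H_Av$ is lower semicontinuous.

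Let $(t^k,x^k)\to(t,x)$. Drive the corresponding processes $Y^k$ and $Y$ by the same increments, and let $\tau^k$ and $\tau$ be their entry times into $A$. We claim that $\limsup_k\tau^k\le\tau$ almost surely. This is clear if $\tau=t$. If $\tau<t$, then $A$ contains the ray with tip $Y_\tau$. Immediately after $\tau$, the path of $X$ is continuous and takes values strictly on both sides of $X_\tau$. So for each $\eps>0$ and all large $k$, the process $Y^k$ meets that ray before time $\tau+\eps$.

Apply optional sampling to $e^{-qs}v(Y^k_s)$ between $\tau^k$ and $(\tau^k\vee(\tau+\eps))\wedge t^k$. Almost surely $X$ has no jump at the fixed time $t$. Bounded convergence then gives
\[
\liminf_kH_Av(t^k,x^k)\ge\E_x[e^{-q\rho}v(Y_\rho)],\qquad\rho=(\tau+\eps)\wedge t .
\]
As $\eps\downarrow0$, the right-hand side tends to $H_Av(t,x)$ by right-continuity of the paths.

\end{document}
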